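# A short proof of asymptotic linearity for weighted average welfare, with a corrected moment

Claude

*Autonomous unpublished manuscript*

## 1 Set-Up

### 1.1 Motivating examples

The parameter studied in this note is

$$\theta_0=\mathbb E\,w(x)V_0(x),\tag{1}$$

the mean of the value function $V_0$ of a dynamic discrete choice model under a known weight $w$. A unit weight gives average welfare. Other weights give average derivatives of welfare, or the gain from changing the distribution of the state.

Theorem 2 of Chernozhukov, Newey and Semenova (2019), henceforth CNS, asserts that a debiased estimator of $\theta_0$ is asymptotically linear under stationarity, boundedness, smoothness and first-stage rate conditions. **That theorem is false as printed.** Its moment function has a first-order bias in the conditional choice probabilities (CCPs), as Remark 1 shows.

Theorem 2 below replaces it with two statements, obtained from one short argument.

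- The conclusion of CNS holds once a single term is added to their moment. No further nuisance function or rate condition is needed.
- For their own moment, the conclusion holds if and only if an explicit bias term is $O_P(N^{-1/2})$.

Both statements use the assumptions of CNS, as made precise in Section 2, with one first-stage estimate truncated to its known range.

The model is that of Aguirregabiria and Mira (2002). In a state $x$ of any dimension, action $j\in\{1,\dots,J\}$ pays $u(x,j)+\epsilon(j)$, and the next state has density $f_0(x'|x,j)$. As in the theorem of CNS, the utility $u$, the law of the shocks and the discount factor $\beta\in(0,1)$ are known. For a transition density $f$, put $F_jh(x)=\int h(x')f(x'|x,j)\,dx'$, and write $F_j^0$ when $f=f_0$. Then

$$V_0(x)=\mathbb E_\epsilon\max_j\{v(x,j)+\epsilon(j)\},\qquad v(x,j)=u(x,j)+\beta F_j^0V_0(x).\tag{2}$$

The true CCP vector $p_0(x)$ is the law of the maximizer.

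For $\pi$ in the interior of the simplex, let $a_\pi(\epsilon)$ be the rule of the form $\arg\max_j\{b_j+\epsilon(j)\}$ with choice probabilities $\pi$ (Hotz and Miller, 1993). Let $e_x(j;\pi)$ be the mean of $\epsilon(j)$ given that this rule selects $j$. The current payoff of the rule is

$$U(x,\pi)=\sum_j\pi_j\{u(x,j)+e_x(j;\pi)\}=\mathbb E_\epsilon[u(x,a_\pi)+\epsilon(a_\pi)].$$

Write $U_p(x)=U(x,p(x))$ and $U_0=U_{p_0}$. The plug-in value function $V=V(\cdot\,;p,f)$ is the bounded solution of

$$V=U_p+\beta\sum_jp_jF_jV.\tag{3}$$

The data are $N$ i.i.d. copies of $z=(x,a,x')$. The letter $a$ denotes the observed action, and $j$ a generic one. Split the sample into a fixed number of folds $I_k$, and compute a first-stage estimate $\widehat\gamma_k$ without using $I_k$. A single fold with an independent auxiliary sample is also allowed. A moment function $m$ defines the estimator

$$\widehat\theta(m)=\frac1N\sum_k\sum_{i\in I_k}m(z_i;\widehat\gamma_k).$$

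The property claimed by CNS is

$$\widehat\theta(m)=\frac1N\sum_{i=1}^Nm(z_i;\gamma_0)+O_P(N^{-1/2}).\tag{4}$$

Inference calls for the remainder $o_P(N^{-1/2})$. Theorem 2 gives this too for the corrected moment, provided the transition density is estimated consistently.

### 1.2 Orthogonality with respect to the CCP

Consider the loss from following $a_\pi$ for one period and behaving optimally afterwards:

$$D(x,\pi)=V_0(x)-U(x,\pi)-\beta\sum_j\pi_jF_j^0V_0(x).\tag{5}$$

It is nonnegative and vanishes at $p_0(x)$, so it is of second order in $\pi-p_0(x)$. This envelope property underlies the zero-Jacobian result of Aguirregabiria and Mira (2002) and the convex duality of Chiong, Galichon and Shum (2016). Using it directly avoids any calculation for a particular shock distribution. The second-order lemma of CNS is stated only for binary choice or logit shocks.

### 1.3 Orthogonality with respect to the transition density

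**ASSUMPTION 1** (Stationarity)**.** *The Markov chain $(x_t)$ generated by $p_0$ and $f_0$ is stationary, with marginal law $\mu$.*

Let $\|\cdot\|_s$ be the norm of $L^s(\mu)$. On bounded functions, define

$$P=\sum_jp_{0j}F_j^0,\qquad A=I-\beta P,\qquad G=A^{-1}=\sum_{k\ge0}\beta^kP^k.$$

Thus $Ph(x)=\mathbb E[h(x')|x]$ and $AV_0=U_0$. CNS introduce the weight

$$\lambda_0(x)=\sum_{k\ge0}\beta^k\,\mathbb E[w(x_{-k})\mid x_0=x].\tag{6}$$

With $\gamma=(p,f,\lambda)$, their moment function, numbered (20) there, is

$$\begin{aligned}m(z;\gamma)&=w(x)V(x)+\beta\lambda(x)\Big\{V(x')-\sum_jp_j(x)F_jV(x)\Big\}\\&=w(x)V(x)+\lambda(x)\{U_p(x)+\beta V(x')-V(x)\}.\end{aligned}\tag{7}$$

The second line follows from (3). It is the doubly robust form known from off-policy evaluation (Tang et al., 2019; Kallus and Uehara, 2022). The revised version of CNS, *Welfare Analysis in Dynamic Models*, also builds on a doubly robust representation, with direct estimators of $V_0$ and mean square rates for them. Van der Laan, Bibaut and Kallus (2026) treat related functionals under logit shocks and high-level rate conditions.

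The bias identity (15) below comes from this literature. It does not by itself prove the theorem, whose hypotheses concern $p$ and $f$ rather than $V$. CNS bridge that gap by differentiating the value function and applying a perturbation theorem for integral equations. They then treat the three nuisance functions in turn. Here those steps are replaced by a pointwise inequality, Lemma 4, which comes from subtracting (5) from (3). The subtraction is in the spirit of the performance difference lemma of Kakade and Langford (2002).

### 1.4 Orthogonality of the correction term

Although $V$ is insensitive to $p$, the correction term in (7) is not.

**Remark 1** (A counterexample to the printed theorem)**.** Let the state space be $[0,1)$, put $s(x)=1\{x\ge1/2\}$, and label two actions $0$ and $1$. Take

$$w=1,\qquad u(x,j)=s(x)-\beta j,\qquad f_0(x'|x,j)=2\cdot1\{s(x')=j\},$$

with independent centered standard Gumbel shocks. Then $U(x,\pi)=s(x)-\beta\pi_1+H(\pi)$, where $H$ is Shannon entropy. For a constant CCP vector $\pi$, the solution of (3) with $f=f_0$ is $s(x)+H(\pi)/(1-\beta)$.

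At $\pi=(\frac12,\frac12)$ this function also solves (2), with $v(x,0)=v(x,1)$. Hence $p_0=(\frac12,\frac12)$, the uniform law is stationary, and $\lambda_0=1/(1-\beta)$. Moreover,

$$m(z;\pi,f_0,\lambda_0)=s(x)+\frac{H(\pi)+\beta\{s(x')-\pi_1\}}{1-\beta}.$$

The first stage $\widehat f=f_0$, $\widehat\lambda=\lambda_0$, $\widehat p_1=\frac12+N^{-1/3}$ satisfies all the assumptions of CNS for large $N$. Since $H\le\log2$, every sample gives

$$\widehat\theta(m)-\frac1N\sum_im(z_i;\gamma_0)\le-\frac{\beta}{1-\beta}N^{-1/3},$$

which contradicts (4). The error is in Steps 5 and 6 of their proof. There $V(x')-F_j^0V(x)$ is treated as conditionally centered for every $j$, whereas this is guaranteed only for $j=a$. The counterexample concerns the 2019 text, and I make no such claim about the revised version.

To remove the bias, replace $U_p$ by its linear extrapolation to the observed action. Let $\mathbf 1_a$ be the $a$-th unit vector, and let $\nabla$ denote differentiation in $\pi$ within the simplex. Define

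$$\begin{aligned}U_p^*(x,a)&=U_p(x)+\nabla U(x,p(x))\cdot(\mathbf 1_a-p(x)),\\ m^*(z;\gamma)&=w(x)V(x)+\lambda(x)\{U_p^*(x,a)+\beta V(x')-V(x)\}.\end{aligned}\tag{8}$$

For centered logit shocks, $U_p^*(x,a)=u(x,a)-\log p_a(x)$, an expression familiar from Arcidiacono and Miller (2011).

The added term is Newey's (1994) adjustment for an estimated conditional mean, and I claim no novelty for it. CCP adjustments of this type appear in Semenova (2018) and, as I recall, for binary choice in the revised version of CNS.

## 2 Asymptotic Theory

Measure the first-stage errors at the state $x$ by

$$d_p(x)=\sum_j|p_j(x)-p_{0j}(x)|,\qquad d_f(x)=\max_j\int|f(x'|x,j)-f_0(x'|x,j)|\,dx'.$$

Both are at most $2$.

**ASSUMPTION 2** (First stage)**.** *With probability tending to one, each $\widehat\gamma_k$ lies in a nonrandom set $\Gamma_N\ni\gamma_0$ of triples $(p,f,\lambda)$, where $p$ is a CCP vector and $f$ is a transition density. Suprema below are over $\Gamma_N$.*

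*A. $p_N:=\sup\|d_p\|_2=o(N^{-1/4})$.*

*B. There are positive constants $W,\bar V,\kappa,E$ such that $|w|\le W$, $|V_0|\le\bar V$ and $p_{0j}\ge\kappa$ for all $j$. For every $x$ and every $p$ in $\Gamma_N$, the function $U(x,\cdot)$ is twice continuously differentiable, with $\|\nabla^2U\|\le E$, on the segment from $p_0(x)$ to $p(x)$.*

*C. For some $q,q'\in[1,\infty]$ with $1/q+1/q'=1$,*

$$\lambda_N:=\sup\|\lambda-\lambda_0\|_{q'}=o(1),\qquad s_N:=\sup\|\lambda-\lambda_0\|_{q'}\|d_f\|_q=o(N^{-1/2}).$$

Put $f_N:=\sup\|d_f\|_q\le2$, which need not tend to zero. The model, including the dimension of $x$, may change with $N$ as long as $\beta,J,W,\bar V,\kappa,E$ stay fixed. Below, $C$ denotes a constant depending only on these six numbers.

**Truncation.** By (6), $|\lambda_0|\le W/(1-\beta)$. The estimate of $\lambda_0$ is truncated to this range throughout. Truncation cannot increase $|\lambda-\lambda_0|$ at any point, so it preserves Assumption 2, and we may take $|\lambda|\le C$ on $\Gamma_N$.

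**Remark 2** (Relation to Assumption 2 of CNS)**.** Their notation is read as their proofs use it. The exponents, printed as "$p+q=1$", are Hölder conjugates. Norms in $x$ refer to the stationary law, and $\lambda_N$ is the rate for $\lambda$. The derivatives of $e_x$ up to second order are bounded on the CCP neighborhood, which gives the bound on $\nabla^2U$. The second rate condition in their part C is not needed.

On a state space of bounded volume, $d_f$ is at most a constant times the $L^q(dx')$ distance between the densities. In general, $d_f$ enters the proof only through $|(F_j-F_j^0)V|\le Cd_f$. So the $L^q(dx')$ distance, capped at $2$, may replace it whenever the value functions are bounded in $L^{q'}(dx')$.

**Theorem 1** (Known transition density)**.** *Suppose that Assumptions 1, 2A and 2B hold and that $f_0$ is known. Then*

$$\frac1N\sum_k\sum_{i\in I_k}w(x_i)V(x_i;\widehat p_k,f_0)=\frac1N\sum_iw(x_i)V_0(x_i)+o_P(N^{-1/2}).$$

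**Theorem 2** (General case)**.** *Suppose that Assumptions 1 and 2 hold, and truncate $\widehat\lambda_k$ as above. Put*

$$\rho_N=p_N^2+s_N+\sqrt{\frac{p_N+\lambda_N+f_N}{N}},\qquad B_N=\sum_k\frac{|I_k|}{N}\int\widehat\lambda_k\,(U_{\widehat p_k}-U_0)\,d\mu.$$

*Then*

$$\widehat\theta(m^*)=\frac1N\sum_im^*(z_i;\gamma_0)+O_P(\rho_N),\tag{9}$$

$$\widehat\theta(m)=\frac1N\sum_im(z_i;\gamma_0)+B_N+O_P(\rho_N).\tag{10}$$

*Since $\rho_N=O(N^{-1/2})$, property (4) holds for $m^*$, and it holds for $m$ if and only if $B_N=O_P(N^{-1/2})$. If also $f_N\to0$, both assertions hold with $o_P(N^{-1/2})$ in place of $O_P(N^{-1/2})$.*

By (11) below, $B_N=O_P(p_N)$ in general, and $B_N=O_P(p_N^2)$ when actions do not affect transitions. The printed conclusion therefore holds in the latter case, and also when $p_N=O(N^{-1/2})$.

The same formula gives the leading term of (9):

$$m^*(z;\gamma_0)=w(x)V_0(x)+\beta\lambda_0(x)\{V_0(x')-\mathbb E[V_0(x')|x,a]\}.$$

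It differs from $m(z;\gamma_0)$ only by conditioning on $a$ as well as $x$. Both are bounded with mean $\theta_0$, so their averages are interchangeable at the precision of (4). If $f_N\to0$ and the variance $\sigma^2$ of $m^*(z;\gamma_0)$ is bounded away from zero, Lindeberg's theorem gives $\sqrt N(\widehat\theta(m^*)-\theta_0)/\sigma\Rightarrow\mathcal N(0,1)$.

**Remark 3** (The $o_P$ form needs a condition on $f_N$)**.** In the model of Remark 1, take $\widehat p=p_0$, $\widehat\lambda=\lambda_0$ and $\widehat f(x'|x,j)=2\cdot1\{s(x')=s(x)\}$. Assumption 2 holds, and $V=U_0/(1-\beta)$. Each of the two moments differs from its value at $\gamma_0$ by $\beta^2\{s(x')-s(x)\}/(1-\beta)^2$. This variable is centered and nondegenerate, so the remainder has exact order $N^{-1/2}$.

## 3 Appendix

Fix $\gamma\in\Gamma_N$. Write $D_p$ and $\nabla D_p$ for $D$ and $\nabla D$ evaluated at $(x,p(x))$.

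**Lemma 3** (Envelope bounds)**.** *Under Assumption 2B, $|U_p|+|U_p^*|\le C$, and*

$$0\le D_p\le Cd_p^2,\qquad|U_p-U_0|+|U_p^*-U_{p_0}^*|\le Cd_p,\qquad\big|\mathbb E[U_p^*|x]-U_0\big|\le Cd_p^2.$$

*Proof.* By (2) and (5),

$$D(x,\pi)=\mathbb E_\epsilon\Big[\max_j\{v(x,j)+\epsilon(j)\}-v(x,a_\pi)-\epsilon(a_\pi)\Big]\ge0,$$

with equality at the interior point $\pi=p_0(x)$. So $D$ and $\nabla D$ both vanish there. Since $\nabla^2D=-\nabla^2U$, Taylor's theorem gives $D_p\le Cd_p^2$ and $|\nabla D_p|\le Cd_p$. Solving (5) for $U$ and substituting into (8) yields

$$\begin{aligned}U_p&=V_0-\beta\sum_jp_jF_j^0V_0-D_p,\\ U_p^*&=V_0-\beta F_a^0V_0-D_p-\nabla D_p\cdot(\mathbf 1_a-p).\end{aligned}\tag{11}$$

This proves boundedness and the bound $Cd_p$. Averaging the second line over $a$ gives $\mathbb E[U_p^*|x]-U_0=-D_p-\nabla D_p\cdot(p_0-p)$, which proves the last bound. ∎

**Lemma 4** (Error of the value function)**.** *Under Assumption 2B, $\Delta=V-V_0$ satisfies $|\Delta|\le C$ and, at every state,*

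$$|\Delta|\le C\,G(d_p+d_f),\qquad|A\Delta|\le C\,(d_p\,Gd_p+Gd_f).\tag{12}$$

*Proof.* The operator $\sum_jp_jF_j$ is an averaging operator and $|U_p|\le C$. Hence (3) has a unique bounded solution, given by a geometric series, and $|V|\le C$. Subtract $V_0=D_p+U_p+\beta\sum_jp_jF_j^0V_0$ from (3), and then subtract $\beta P\Delta$ from both sides:

$$A\Delta=-D_p+\beta\sum_jp_j(F_j-F_j^0)V+\beta\sum_j(p_j-p_{0j})F_j^0\Delta.\tag{13}$$

Because $p_{0j}\ge\kappa$, we have $|F_j^0\Delta|\le P|\Delta|/\kappa$. Therefore

$$|A\Delta|\le C\,(d_p^2+d_f+d_p\,\beta P|\Delta|).\tag{14}$$

We use (14) twice. First, $\Delta$ and $d_p$ are bounded, so $|A\Delta|\le C(d_p+d_f)$. Since $\Delta=GA\Delta$ and $G$ preserves order, the first bound in (12) follows.

Now insert that bound into (14). The identity $G=I+\beta PG$ shows that $h\le Gh$ and $\beta PGh\le Gh$ for $h\ge0$. Together with $d_p\le2$, this gives the second bound. ∎

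*Proof of Theorem 1.* Here $d_f=0$. Lemmas 4 and 5 and the Cauchy–Schwarz inequality give

$$|\mathbb E\,w\Delta|=|\mathbb E\,\lambda_0A\Delta|\le C\|d_p\|_2\|Gd_p\|_2\le Cp_N^2,\qquad\mathbb E(w\Delta)^2\le C\|\Delta\|_1\le Cp_N.$$

By Lemma 6, the remainder is $O_P(p_N^2+\sqrt{p_N/N})=o_P(N^{-1/2})$. ∎

*Proof of Theorem 2.* Let $(M,R_p)$ stand for either $(m,U_p)$ or $(m^*,U_p^*)$. By (7) and (8), the difference $h(z;\gamma)=M(z;\gamma)-M(z;\gamma_0)$ equals

$$w\Delta(x)+\lambda\{R_p-R_{p_0}+\beta\Delta(x')-\Delta(x)\}+(\lambda-\lambda_0)\{R_{p_0}+\beta V_0(x')-V_0(x)\},$$

where $w$, $\lambda$ and $\lambda_0$ are evaluated at $x$.

**Step 1. Mean.** In both cases $\mathbb E[R_{p_0}|x]=U_0=AV_0$, so the last term has mean zero. Also $\mathbb E[\beta\Delta(x')-\Delta(x)|x]=-A\Delta$, and $\mathbb E\,w\Delta=\mathbb E\,\lambda_0A\Delta$ by Lemma 5. Thus

$$\mathbb Eh=\mathbb E\,\lambda(R_p-U_0)+\mathbb E\,(\lambda_0-\lambda)A\Delta.\tag{15}$$

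By (12), the bound $|\lambda-\lambda_0|\le C$, Hölder's inequality and Lemma 5,

$$|\mathbb E\,(\lambda_0-\lambda)A\Delta|\le C\|d_p\|_2\|Gd_p\|_2+C\|\lambda-\lambda_0\|_{q'}\|Gd_f\|_q\le C(p_N^2+s_N).$$

For $m^*$, the first term of (15) is at most $Cp_N^2$ in absolute value, by Lemma 3. For $m$, it is the integral in the definition of $B_N$.

**Step 2. Second moment.** By Lemmas 3 and 4, $|h|\le C$ and

$$|h|\le C\big(|\Delta(x)|+|\Delta(x')|+d_p+|\lambda-\lambda_0|\big).$$

Both $x$ and $x'$ have law $\mu$, and $\|\Delta\|_1\le C(p_N+f_N)$ by (12) and Lemma 5. Hence $\mathbb Eh^2\le C\,\mathbb E|h|\le C(p_N+\lambda_N+f_N)$.

The bounds in both steps are uniform over $\Gamma_N$, so Lemma 6 gives (9) and (10). ∎

**Remark 4** (Why Lemma 4 is pointwise)**.** The root mean square error of $V$ need not be $O(p_N^2)$. In the model of Remark 1, take $f=f_0$, and let $p=(\frac14,\frac34)$ on a set of measure $t$ and $p=p_0$ elsewhere. Then (13) reads $\Delta=-D_p+\beta\sum_jp_jF_j^0\Delta$, and iteration gives $\Delta\le-D_p$. So $\|\Delta\|_2$ is at least of order $\sqrt t$, the order of $\|d_p\|_2$. Bounding (15) by a product of mean square errors would therefore call for the extra condition $\lambda_Np_N=o(N^{-1/2})$, which (12) avoids.

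## 4 Auxiliary statements

**Lemma 5** (Consequences of stationarity)**.** *Under Assumption 1, for bounded $w$ and $h$ and any $s\in[1,\infty]$,*

$$\|Gh\|_s\le\frac{\|h\|_s}{1-\beta},\qquad\mathbb E\,wh=\mathbb E\,\lambda_0Ah.$$

*Proof.* Jensen's inequality and stationarity give $\|Ph\|_s\le\|h\|_s$. Summing the series for $G$ proves the first claim. For bounded $g$, stationarity gives

$$\mathbb E\,\lambda_0g=\sum_k\beta^k\,\mathbb E\,w(x_{-k})g(x_0)=\sum_k\beta^k\,\mathbb E\,w(x_0)g(x_k)=\mathbb E\,w\,Gg.$$

Take $g=Ah$. ∎

The last lemma is the standard cross-fitting argument of Chernozhukov et al. (2018).

**Lemma 6** (Cross-fitting)**.** *Let $\bar h(\gamma)=\mathbb Eh(z;\gamma)$. Suppose that $\mathbb Eh(z;\gamma)^2\le\tau_N$ on $\Gamma_N$, and that each $\widehat\gamma_k\in\Gamma_N$ with probability tending to one. Then*

$$\frac1N\sum_k\sum_{i\in I_k}h(z_i;\widehat\gamma_k)=\sum_k\frac{|I_k|}N\bar h(\widehat\gamma_k)+O_P\big(\sqrt{\tau_N/N}\big).$$

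*Proof.* Condition on the data used to compute $\widehat\gamma_k$. On the event $\widehat\gamma_k\in\Gamma_N$, the variables $h(z_i;\widehat\gamma_k)-\bar h(\widehat\gamma_k)$, $i\in I_k$, are independent and centered. Their sum divided by $N$ has variance at most $\tau_N/N$. Apply Chebyshev's inequality and add over the fixed number of folds. ∎
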